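# Iteration Complexity of Wei–Yao–Liu Type Conjugate Gradient Methods on Tame Functions with Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Objectives:** The Wei–Yao–Liu (WYL) Conjugate Gradient (CG) coefficient and its descendants, including YWH and the IR1 formula of Abdullahi and Ahmad, are meant to prevent jamming. The usual convergence theorems cannot confirm this, because they also hold for methods that jam. This paper determines what these formulas achieve on a broad class of nonconvex problems.

**Methods:** The objective is bounded below and has an $L$-Lipschitz gradient, and the steps satisfy the strong Wolfe conditions ($\sigma<1/4$ for WYL). The analysis uses the largest number $\nu$ of sign changes of a directional derivative along a line. This number is finite for every function definable in an o-minimal structure, and is at most $d-1$ for polynomials of degree $d$.

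**Findings:** Let $\Lambda=L(f(x_0)-\inf f)/\epsilon^2$. For finite $\nu$, the WYL, YWH and IR1 methods reach $\|\nabla f\|<\epsilon$ in $e^{O(1+\nu)}(1+\Lambda)$ iterations. This is the order known for steepest descent, and it holds in every dimension without bounded level sets. Moving the IR1 switch to a right angle reduces the factor to $O(1+\nu^2)$. For large $\nu$ and $\Lambda$ and unrestricted dimension, both the exponential and the quadratic dependence on $\nu$ are attained. None of the six classical coefficients has a bound of order $\Lambda$ at large fixed $\nu$ (for Armijo parameter at most $2/5$). If $\nu=\infty$, IR1 can fail to converge.

**Application:** On real-analytic functions with a bounded initial level set, the WYL-type methods reduce the objective at the Łojasiewicz rates known for steepest descent.

**Keywords:** Conjugate Gradient, Global Convergence, Iteration Complexity, Jamming, Tame Optimization

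## 1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ be continuously differentiable with gradient $g$, and write $f_k=f(x_k)$, $g_k=g(x_k)$. A CG method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1}$$

Throughout, $\alpha_k>0$ satisfies the strong Wolfe conditions with fixed $0<\delta<\sigma<1$:

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{2}$$

Table 1 lists the classical coefficients, with $y_{k-1}=g_k-g_{k-1}$. Their history is surveyed in [1].

**Table 1.** The classical coefficients $\beta_k$

| Denominator | Numerator $\lVert g_k\rVert^2$ | Numerator $g_k^Ty_{k-1}$ |
|---|---|---|
| $\lVert g_{k-1}\rVert^2$ | Fletcher–Reeves (FR) | Polak–Ribière–Polyak (PRP) |
| $d_{k-1}^Ty_{k-1}$ | Dai–Yuan (DY) | Hestenes–Stiefel (HS) |
| $-d_{k-1}^Tg_{k-1}$ | Conjugate Descent (CD) | Liu–Storey (LS) |

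Powell showed that FR can *jam*: a direction almost orthogonal to the gradient may persist through many unproductive steps [2]. PRP escapes from that situation, but it need not converge [3]. Gilbert and Nocedal [4] proved convergence of $\mathrm{PRP}^+=\max\{\beta^{PRP},0\}$ under sufficient descent and a bounded level set. Dai et al. [5] showed that boundedness cannot in general be dropped for methods of this type. Diao [6] gives a recent smooth counterexample for HS.

Let $\theta_k\in[0,\pi]$ be the angle between $g_k$ and $g_{k-1}$. Wei, Yao and Liu [7] proposed

$$\beta_k^{WYL}=\frac{\|g_k\|^2(1-\cos\theta_k)}{\|g_{k-1}\|^2}.$$

Several later formulas are built on

$$\beta_k(\mu)=\frac{\|g_k\|^2(1-\cos\theta_k)}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}}. \tag{3}$$

- **YWH** [8] is $\beta_k(0)$.
- **DHS** [9] is (3) with $\mu>1$ and with $|\cos\theta_k|$ in place of $\cos\theta_k$.
- **IR1**, proposed by Abdullahi and Ahmad [10] against jamming, fixes $\mu>1$. It uses $\beta_k(\mu)$ if $1-\cos\theta_k<\mu$, and zero otherwise.

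We also consider the *right-angle switch* **RA**. It fixes $\mu\ge1$ and uses $\beta_k(\mu)$ if $\theta_k\le\pi/2$, and zero otherwise.

Convergence theorems for such formulas conclude that $\liminf\|g_k\|=0$. The same is true of FR [11], so this conclusion says nothing about jamming. What is needed is a bound on the number of iterations. The benchmark is the $O(1+\Lambda)$ bound of steepest descent, where

$$\Lambda=L\Delta/\epsilon^2,\qquad \Delta=f_0-\inf f .$$

Das Gupta et al. [12] give worst-case rates for FR and PRP on strongly convex functions with exact line search. For nonconvex functions, bounds of order $\epsilon^{-2}$ have been obtained for methods whose restart tests are designed to control the search direction [13–15]. I know of no earlier nonconvex bound of this order for WYL, YWH or IR1.

This paper proves such a bound whenever the oscillation number $\nu$ of Section 3 is finite. It also shows that all six coefficients of Table 1 fail to have one. Table 2 summarizes the results. The lower bounds allow any dimension, and require $\nu$ above an absolute constant and $\Lambda$ large in terms of $\nu$ and $\mu$. Constants may depend on $\delta,\sigma,\mu$.

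**Table 2.** Worst-case number of iterations to reach $\lVert g_k\rVert<\epsilon$

| Coefficient | Iterations |
|---|---|
| RA, DHS | $\Theta(\nu^2\Lambda)$ |
| IR1, YWH, WYL ($\sigma<1/4$ for WYL) | $e^{\Theta(\nu)}\Lambda$ |
| FR, DY, CD ($\delta\le2/5$) | at least $c\Lambda^2$ |
| PRP, HS, LS, their positive parts, Hager–Zhang [16] | at least $\Lambda^{c\nu}$ |

The first row is optimal among all rules that agree with FR as long as line searches are exact and successive gradients are orthogonal.

Section 2 states the algorithm and its descent property. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Algorithm and Descent Property

### 2.1 Algorithm

1. Choose $x_0$, constants $0<\delta<\sigma<1$ and a coefficient formula. Set $k=0$.
2. Stop if $g_k=0$.
3. Form $d_k$ by (1).
4. Choose any $\alpha_k>0$ satisfying (2), and set $x_{k+1}=x_k+\alpha_kd_k$.
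5. Increase $k$ by one and return to step 2.

For descent directions, define

$$p_k=\frac{d_k}{|g_k^Td_k|},\qquad \gamma_k=\alpha_k|g_k^Td_k|,\qquad \tau_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \varphi_k=\beta_k\frac{g_{k-1}^Td_{k-1}}{g_k^Td_k}.$$

Then

$$x_{k+1}=x_k+\gamma_kp_k,\qquad g_k^Tp_k=-1,\qquad f_k-f_{k+1}\ge\delta\gamma_k,\qquad|\tau_k|\le\sigma. \tag{4}$$

We call $\varphi_k$ the *multiplier*. Apart from descent, the upper bounds use only one property of the coefficient: for some constant $B\ge1$,

$$0\le\varphi_k\le B(1-\cos\theta_k)\qquad\text{for all }k\ge1. \tag{5}$$

**Lemma 1.** *The following formulas generate descent directions and satisfy (5):*

- *IR1, RA and DHS, with $B=1$;*
- *YWH, with $B=1/(1-\sigma)$;*
- *WYL, if $\sigma<1/4$, with $B=1/(1-4\sigma)$.*

*For RA and DHS, moreover, $\varphi_k\le1$.*

**Proof.** Suppose $d_{k-1}$ is a descent direction, and abbreviate $c=\cos\theta_k$, $\tau=\tau_k$. If $\beta_k=0$, then $d_k=-g_k$ and $\varphi_k=0$.

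The denominator of (3) equals $(1-\tau+\mu|\tau|)\,|g_{k-1}^Td_{k-1}|$. For $\beta_k=\beta_k(\mu)$, substitution in (1) gives

$$-g_k^Td_k=\|g_k\|^2\,\frac{1+\mu|\tau|-c\tau}{1-\tau+\mu|\tau|}>0,\qquad \varphi_k=\frac{1-c}{1+\mu|\tau|-c\tau}. \tag{6}$$

The last denominator is at least $1$ if $\mu\ge1$, and at least $1-\sigma$ if $\mu=0$. RA uses (6) only when $c\ge0$. For DHS, (6) holds with $|c|$ in place of $c$. This proves all claims except those for WYL.

For WYL we use the induction of [11, 17]. The numbers $\zeta_k=-g_k^Td_k/\|g_k\|^2$ satisfy $\zeta_0=1$ and $\zeta_k=1+(1-c)\tau\zeta_{k-1}$. Hence

$$\frac{1-4\sigma}{1-2\sigma}\le\zeta_k\le\frac1{1-2\sigma}.$$

Since $\varphi_k=(1-c)\zeta_{k-1}/\zeta_k$, inequality (5) follows. ∎

**Lemma 2.** *Suppose the directions are descent directions and (2) and (5) hold. Then*

$$p_k=\varphi_kp_{k-1}+w_k,\qquad\text{where}\quad \|w_k\|\le 3B/\|g_k\|, \tag{7}$$

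$$\|p_k\|^2\le\|g_k\|^{-2}+\varphi_k^2\|p_{k-1}\|^2. \tag{8}$$

**Proof.** By (1), $w_k=p_k-\varphi_kp_{k-1}$ is a multiple of $g_k$. From $g_k^Tp_k=-1$ and $g_k^Tp_{k-1}=-\tau_k$ we get

$$w_k=-(1-\varphi_k\tau_k)\,g_k/\|g_k\|^2 .$$

As $|1-\varphi_k\tau_k|\le1+2B\le3B$, this gives (7). The component of $p_k$ along $g_k$ has length $1/\|g_k\|$. Its component orthogonal to $g_k$ is $\varphi_k$ times that of $p_{k-1}$. This gives (8). ∎

## 3. Global Convergence

Let $\Omega=\{x:f(x)\le f_0\}$. Fix $r\in(0,\infty]$, and let $P$ be the set of points within distance $r$ of $\Omega$.

**Definition.** The *oscillation number* of $f$ on $P$ is the supremum of the integers $j\ge0$ with the following property. There exist $w\in\mathbf R^n$ and points $z_0,\dots,z_j\in P$, lying in this order on a line, such that

$$\big(w^Tg(z_{i-1})\big)\big(w^Tg(z_i)\big)<0\qquad\text{for }i=1,\dots,j.$$

**Assumption (3.1):**

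i. The function $f$ is bounded below.

ii. For some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in P$.

iii. The oscillation number of $f$ on $P$ is at most $\nu<\infty$.

Part iii holds in the following cases.

- **Polynomials.** If $f$ has degree $d\ge1$, one can take $\nu=d-1$ in every dimension.
- **Tame functions.** Suppose $f$ is definable in an o-minimal structure. The sets $\{t:w^Tg(z+tu)>0\}$ form a definable family, so their numbers of connected components are uniformly bounded [18]. This covers semialgebraic functions and functions built from them with $\exp$ and $\log$, such as losses of sigmoid, tanh and softplus networks.
- **Analytic functions.** If $f$ is real analytic and $\Omega$ is bounded, all three parts hold for each finite $r$. Indeed, $P$ lies in a compact cube, and the restriction of $f$ to that cube is definable [18].

The next lemma is the integral-geometric argument used by Milnor [19] for total curvature.

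**Lemma 3.** *Under Assumption (3.1)iii, let $z_0,\dots,z_j\in P$ lie in order on a line, with repetitions allowed, and let every $g(z_i)$ be nonzero. Then*

$$\sum_{i=1}^j\angle\big(g(z_{i-1}),g(z_i)\big)\le\pi\nu .$$

**Proof.** Choose $w$ uniformly on the unit sphere. The probability that $w^Tg(z_{i-1})$ and $w^Tg(z_i)$ have opposite signs is the corresponding angle divided by $\pi$. Almost surely none of these products vanishes, and then there are at most $\nu$ sign changes. Take expectations. ∎

Define the constants

$$H=e^{\pi\nu\sqrt B},\qquad m=\lceil2\log_2(6BH)\rceil,\qquad q=1+2\log_2(3B),\qquad \eta=\frac{1-\sigma}{100B^{3/2}mA}.$$

Here $A=1$ if all $\varphi_k\le1$, and $A=H$ otherwise. For fixed $B$ we have $m=O(1+\nu)$.

The main theorem says that a fixed fraction of the blocks of $m$ iterations make progress of steepest descent size.

**Theorem 4.** *Let Assumption (3.1) hold, and let Algorithm 2.1 generate descent directions satisfying (5). Suppose $g_0,\dots,g_{Jm}$ are nonzero, and put*

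$$\epsilon_j=\min\{Lr,\|g_0\|,\dots,\|g_{jm}\|\}.$$

*Then at least $J/q$ of the indices $j\in\{1,\dots,J\}$ satisfy*

$$f_{(j-1)m}-f_{jm}\ge\delta\eta\,\epsilon_j^2/L. \tag{9}$$

**Proof.** Fix $j$, and write $i=(j-1)m$ and $\epsilon=\epsilon_j$. Call block $j$ *idle* if

$$\sum_{k=i}^{i+m-1}\gamma_k<\eta\epsilon^2/L. \tag{10}$$

By (4), every block that is not idle satisfies (9). We show that an idle block lies close to a line, and that it must therefore shorten $p_k$.

*Step 1: Products of multipliers in an idle block.* Let $\Phi_{l,k}=\varphi_{l+1}\cdots\varphi_k$, with $\Phi_{k,k}=1$. We claim that

$$\Phi_{l,k}\le3^{-(k-l)}H\qquad\text{for }i\le l\le k\le i+m-1. \tag{11}$$

Whenever (11) holds, we also have $\Phi_{l,k}\le A$, by the definition of $A$.

The claim is trivial for $k=i$. Suppose it holds whenever the second index is less than $k$. Iterating (7) gives

$$p_h=\Phi_{i,h}p_i+\sum_{l=i+1}^h\Phi_{l,h}w_l .$$

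Hence $\|p_h-\Phi_{i,h}p_i\|\le3BmA/\epsilon$ for $i\le h<k$. For $i\le h\le k$, define

$$z_h=x_i+\Big(\sum_{l=i}^{h-1}\gamma_l\Phi_{i,l}\Big)p_i .$$

These points lie in order on a line, because the multipliers are nonnegative. By (10),

$$\|x_h-z_h\|\le\frac{\eta\epsilon^2}{L}\cdot\frac{3BmA}{\epsilon}\le\frac{0.03\,\epsilon}{\sqrt B\,L}.$$

Since $x_h\in\Omega$ and $\epsilon\le Lr$, it follows that $z_h\in P$ and $\|g(z_h)-g_h\|\le0.03\,\epsilon/\sqrt B$. As $\|g_h\|\ge\epsilon$, the vector $g(z_h)$ is nonzero and

$$\angle\big(g(z_h),g_h\big)\le\arcsin(0.03/\sqrt B)\le0.05/\sqrt B .$$

Lemma 3 and the triangle inequality for angles give, for $i\le l\le k$,

$$\sum_{h=l+1}^k\theta_h\le\pi\nu+0.1(k-l)/\sqrt B .$$

For $t\ge0$ we have $t/2\le e^{t/2-1}$, and hence $t^2/2\le2e^{t-2}$. Thus (5) implies

$$\varphi_h\le B\theta_h^2/2\le2e^{\sqrt B\,\theta_h-2}.$$

Multiplying these inequalities gives $\Phi_{l,k}\le(2e^{-1.9})^{k-l}H$. Since $2e^{-1.9}<1/3$, the induction is complete.

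*Step 2: An idle block shortens the direction.* The second condition in (2) and the Lipschitz condition give

$$1-\sigma\le(g_{k+1}-g_k)^Tp_k\le L\gamma_k\|p_k\|^2 .$$

By (10), $\epsilon^2\|p_k\|^2>(1-\sigma)/\eta\ge100$ for $i\le k\le i+m-1$. The first term on the right of (8) is therefore at most $\|p_k\|^2/100$. So $\|p_k\|\le\frac32\varphi_k\|p_{k-1}\|$ for $i<k\le i+m-1$. With (11), this yields

$$1<\epsilon\|p_{i+m-1}\|\le2^{-(m-1)}H\,\epsilon\|p_i\|. \tag{12}$$

*Step 3: Counting the blocks.* Put

$$\Psi_j=\log_2\max\{1,\epsilon_j\|p_{jm}\|\}\ge0 .$$

Then $\Psi_0=0$, because $\|p_0\|=1/\|g_0\|$. In any block, idle or not, (8) and $\varphi_k\le2B$ give

$$\max\{1,\epsilon\|p_k\|\}\le3B\max\{1,\epsilon\|p_{k-1}\|\}\qquad(i<k\le i+m). \tag{13}$$

Since $\epsilon_j\le\epsilon_{j-1}$, every block satisfies $\Psi_j\le\Psi_{j-1}+m\log_2(3B)$. For an idle block, (12) and one use of (13) give

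$$\Psi_j\le\Psi_{j-1}-m+\log_2(6BH)\le\Psi_{j-1}-m/2 .$$

Because $\Psi_J\ge0$, the number of idle blocks is at most $2\log_2(3B)$ times the number of other blocks. The other blocks therefore number at least $J/q$. ∎

**Corollary 5.** *Let Assumption (3.1) hold, and use any formula of Lemma 1. If $0<\epsilon\le Lr$ and $\|g_k\|\ge\epsilon$ for $0\le k\le N$, then*

$$N<m+\frac{100\,qB^{3/2}m^2A}{\delta(1-\sigma)}\cdot\frac{L\Delta}{\epsilon^2}. \tag{14}$$

*In particular, the algorithm terminates or $\liminf\|g_k\|=0$. The factor multiplying $L\Delta/\epsilon^2$ is $O(1+\nu^2)$ for RA and DHS, and $e^{O(1+\nu)}$ for IR1, YWH and WYL.*

**Proof.** Take $J=\lfloor N/m\rfloor$. Summing (9) gives $(J/q)\,\delta\eta\epsilon^2/L\le\Delta$. Now use $N<(J+1)m$. ∎

**Corollary 6.** *Use any formula of Lemma 1, and suppose the algorithm does not terminate.*

*(a) Let Assumption (3.1) hold with $r=\infty$, and let $\|g(x)\|^2\ge2\lambda(f(x)-\inf f)$ for all $x$ and some $\lambda>0$. Then*

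$$f_k-\inf f\le\Big(1+\frac{2\delta\eta\lambda}{L}\Big)^{-\lfloor k/m\rfloor/q}\Delta .$$

*(b) Let $f$ be real analytic and $\Omega$ bounded. Then $f_\infty=\lim f_k$ is a critical value. Let $\xi\in[1/2,1)$ and $a>0$ satisfy $\|g(x)\|\ge a|f(x)-f_\infty|^\xi$ for all $x\in\Omega$ with $f(x)$ near $f_\infty$. Then $f_k-f_\infty$ decays geometrically if $\xi=1/2$, and is $O(k^{-1/(2\xi-1)})$ otherwise.*

Such $\xi$ and $a$ exist by the Łojasiewicz inequality [20] and compactness.

**Proof.** (a) Since $f_k$ decreases, $\epsilon_j^2\ge2\lambda(f_{jm}-\inf f)$. Each block satisfying (9) therefore divides the gap by at least $1+2\delta\eta\lambda/L$.

(b) Take $r=1$. By Corollary 5 and compactness, the iterates have a critical limit point, so $f_\infty$ is a critical value. Put $E_j=f_{jm}-f_\infty>0$. Adjusting the constant for finitely many early iterates gives $\epsilon_j\ge a'E_j^\xi$ for all $j$, with $a'>0$. Hence (9) implies $E_{j-1}-E_j\ge cE_j^{2\xi}$ for a fixed $c>0$. This settles the case $\xi=1/2$.

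For $\kappa=2\xi-1>0$ we use the standard argument of [21] on each block satisfying (9). If $E_j\ge E_{j-1}/2$, then

$$E_j^{-\kappa}-E_{j-1}^{-\kappa}\ge\kappa(E_{j-1}-E_j)E_{j-1}^{-2\xi}\ge\kappa c/4 .$$

Otherwise the same difference is at least $(2^\kappa-1)E_0^{-\kappa}$. The sequence $E_j^{-\kappa}$ never decreases, so by Theorem 4 it grows at least linearly. ∎

Theorem 4 of [10] asserts convergence of IR1 under parts i and ii of the assumption alone. Its proof relies on Lemma 2 of [10], which amounts to $\varphi_k\le1$. By (6), that inequality fails for an exact step with $1-\mu<\cos\theta_k<0$. The following example, in the spirit of [5], shows that part iii cannot be omitted.

**Proposition 7.** *For every $\mu>1$ there is a bounded $f\in C^\infty(\mathbf R^3)$ with Lipschitz gradient on which IR1 has a run satisfying (2) and $\|g_k\|=1$ for all $k$. It is also a run of WYL and YWH.*

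**Proof.** Fix $1<\rho<\min\{\mu,3/2\}$. Take orthonormal $g_0,g_1$, so that $d_0=-g_0$ and $d_1=-g_0-g_1$.

For $k\ge2$, suppose $g_{k-1}^Td_{k-1}=-1$ and $\|d_{k-1}\|^2\ge2$. The projection of $g_{k-1}$ on the plane $d_{k-1}^\perp$ has length at least $1/\sqrt2>\rho-1$. That plane therefore contains a unit vector $g_k$ with $g_k^Tg_{k-1}=1-\rho$. All three formulas give $\beta_k=\rho$, so

$$g_k^Td_k=-1,\qquad \|d_k\|^2=1+\rho^2\|d_{k-1}\|^2 .$$

Choose the step length $\alpha_k\|d_k\|\in(0,6k+7]$ so that $x_{k+1}$ is at distance at least $3$ from $x_0,\dots,x_k$. This is possible because each earlier point excludes an interval of length at most $6$. Since $\|d_k\|$ grows geometrically, $\sum\alpha_k<\infty$.

Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near the origin. Set

$$f(x)=\sum_{k\ge0}\chi(x-x_k)\Big(g_k^T(x-x_k)-\sum_{j<k}\alpha_j\Big).$$

The supports are uniformly separated, and the terms are uniformly bounded together with their second derivatives. Also $g(x_k)=g_k$, $f_{k+1}-f_k=\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$. Hence (2) holds. ∎

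## 4. Worst-Case Comparison

For a rule choosing $\beta_k$, let $N(\nu,\Lambda)$ be the supremum of the $N$ such that some run has $\|g_k\|\ge\epsilon$ for all $k\le N$. The supremum is over all dimensions, all steps satisfying (2), and all problems satisfying Assumption (3.1) with $r=\infty$ and $L\Delta/\epsilon^2\le\Lambda$.

Call a rule *standard* if it returns $\beta_k^{FR}$ whenever $g_j^Td_{j-1}=g_j^Tg_{j-1}=0$ for $1\le j\le k$. This is the property through which the usual formulas reduce to linear CG on quadratics. Every formula in Table 2 is standard.

**Theorem 8.** *There are absolute constants $c,\nu_0>0$ such that the following hold for every $\nu\ge\nu_0$ and all sufficiently large $\Lambda$, depending on $\nu$ and, for IR1, on $\mu$.*

*(a) For every standard rule, $N(\nu,\Lambda)\ge c\nu^2\Lambda$.*

*(b) For WYL, YWH and IR1, $N(\nu,\Lambda)\ge c'e^{c'\nu}\Lambda$, where $c'>0$ depends at most on $\mu$.*

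*(c) For PRP, HS, LS, their positive parts and the Hager–Zhang coefficient, $N(\nu,\Lambda)\ge\Lambda^{c\nu}$.*

*(d) For FR, DY and CD with $\delta\le2/5$, $N(\nu,\Lambda)\ge c\Lambda^2$.*

In the proof, $\epsilon=1$ and $C$ denotes absolute constants. Every example has $g_k^Td_{k-1}=0$, so that $p_k=d_k/\|g_k\|^2$ and

$$p_k=\varphi_kp_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad \varphi_k=\frac{\beta_k}{\beta_k^{FR}}. \tag{15}$$

For (a)–(c) we prescribe the gradients and the numbers $\gamma_k$, set $x_0=0$ and $x_{k+1}=x_k+\gamma_kp_k$, and then construct $f$.

A unit vector is *fresh* if it is orthogonal to all vectors used before it. A nonzero multiple of a fresh vector is an admissible next gradient, with multiplier $1$, in each construction below. The last point of each construction receives a fresh gradient.

### 4.1 Two Lemmas

**Lemma 9.** *Consider finite data as above, with $\gamma_k>0$ and $1\le\|g_k\|\le\Gamma$. Suppose that:*

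- *the points $x_k$ are at mutual distances at least $3\Gamma$;*
- *every line meets at most $M$ of the closed balls of radius $\Gamma$ about them;*
- *for some $v$ with $\|v\|\le1$, we have $\big|\sum_{j<k}\gamma_j-v^Tx_k\big|\le100\Gamma^2$ for all $k$.*

*Then the data form a run satisfying (2) on a function with*

$$L\le C,\qquad \nu\le20M,\qquad \Delta\le\sum_k\gamma_k+C\Gamma^2 .$$

**Proof.** Write $t_+=\max\{t,0\}$ and $T=\sum_k\gamma_k+101\Gamma^2$. Define

$$\ell_k(x)=g_k^T(x-x_k)+v^Tx-\sum_{j<k}\gamma_j,$$

$$f(x)=-v^Tx+\tfrac12(v^Tx-T)_+^2+\sum_k\Big(1-\frac{\|x-x_k\|^2}{\Gamma^2}\Big)_+^2\,\ell_k(x).$$

The balls are disjoint, and $v^Tx\le T$ on each of them. Hence $g(x_k)=g_k$ and $f(x_k)=-\sum_{j<k}\gamma_j$, which gives (2).

On the $k$th ball, $|\ell_k|\le102\Gamma^2$ and $\|\nabla\ell_k\|\le2\Gamma$. So $f$ is continuously differentiable, with piecewise second derivatives bounded by $C$. Also $f(x_0)=0$ and $f\ge-T-\frac12-102\Gamma^2$.

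Along a line, each directional derivative is piecewise polynomial of degree at most $4$, with at most $2M+2$ pieces. It changes sign at most $5(2M+2)\le20M$ times. ∎

In a list of consecutive iterates, call a set $I$ of consecutive steps a *gate* if there is a vector $u$ with $\|u\|\le2$ such that $u^Tx$ is unchanged by each step of the list outside $I$, and increases by at least $10\Gamma$ in total over $I$.

**Lemma 10.** *If every $K$ consecutive steps of a list contain a gate, then a line meets at most $2K$ of the balls of radius $\Gamma$ about its points.*

**Proof.** Otherwise a line meets three balls whose indices $k_1<k_2<k_3$ have both gaps at least $K$. Three collinear points are affinely dependent. So there are numbers $\lambda_i$ with

$$\sum\lambda_i=0,\qquad\max|\lambda_i|=1,\qquad\Big\|\sum\lambda_ix_{k_i}\Big\|\le\Gamma\sum|\lambda_i|=2\Gamma .$$

Applying the vector of a gate between $k_2$ and $k_3$ gives $10\Gamma|\lambda_3|\le4\Gamma$. A gate between $k_1$ and $k_2$ gives $10\Gamma|\lambda_1|\le4\Gamma$. Then $|\lambda_2|\le0.8$, which contradicts $\max|\lambda_i|=1$. ∎

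### 4.2 Proof of Theorem 8(a)

Fix an integer $V\ge3$, and put

$$\omega=\frac{\pi}{2V},\qquad\kappa=\cos^V\omega,\qquad Q=\kappa\cot\omega,\qquad n_0=V^4,\qquad\Gamma=2 .$$

Then $\kappa\ge1-\pi^2/(8V)\ge1/2$ and $V/4\le Q\le V$. Successive gradients will be orthogonal throughout, so every standard rule gives $\varphi_k=1$.

*Opening phase.* Take $g_k=-e_k$ for $0\le k\le n_0$, with the $e_k$ orthonormal. Let $\gamma_k=20$ for $k<n_0$, and $\gamma_k=160/V^2$ for all later steps. We have $p_{n_0}=e_0+\dots+e_{n_0}$. Choose a unit vector $a_0\in\operatorname{span}\{e_1,\dots,e_{n_0}\}$ with $a_0^Tp_{n_0}=Q$.

*Cycles.* In cycle $j=1,2,\dots$, take fresh vectors $a_j,b_j$ and put

$$\hat a_j=\kappa a_j+\sqrt{1-\kappa^2}\,b_j .$$

Let $\bar p$ denote the projection of the current direction $p_k$ on the plane spanned by $a_{j-1}$ and $\hat a_j$. At the start of the cycle, $\bar p=Qa_{j-1}$. The cycle consists of $V$ repetitions of the following two gradients:

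1. a fresh unit vector;
2. the vector $-w/\|w\|^2$, where $w$ lies in the plane, is orthogonal to $\bar p$, has length $\|\bar p\|\tan\omega$, and turns $\bar p$ toward $\hat a_j$.

Each of these is orthogonal to the preceding gradient and direction. By (15), each repetition rotates $\bar p$ through $\omega$ and multiplies its length by $\sec\omega$. The cycle therefore ends with $\bar p=(Q/\kappa)\hat a_j$. The direction then has component $0$ along $a_{j-1}$ and component $Q$ along $a_j$, as the next cycle requires. Throughout, $\kappa\le\|w\|\le1$, so $1\le\|g_k\|\le2$.

*Separation.* We have $e_0^Tp_k=1$ for all $k$. Hence $v=e_0$ satisfies the last hypothesis of Lemma 9, and each $x_k$ with $k<n_0$ is at distance at least $20$ from all later points.

The vector $p_{n_0}-Qa_0$ has length at least $V^2/2$ and is orthogonal to $a_0$ and to all later gradients. Each step from $n_0$ onward therefore advances at least $80$ along it.

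*Gates.* In the list $x_0,\dots,x_{n_0}$, step $k$ is a gate with $u=e_k-e_{k+1}$.

In the remaining list, for $j\ge1$, the component $a_j^Tp_k$ is nonnegative and vanishes outside cycles $j$ and $j+1$. It is at least $Q/2$ during the first $V$ steps of cycle $j+1$. These two cycles therefore increase $a_j^Tx$ by at least

$$\frac{160}{V^2}\cdot V\cdot\frac Q2\ge20,$$

so they form a gate. Every $6V$ consecutive steps contain two such cycles. Lemma 10, applied to the two lists, gives $M\le12V+2$.

Take just enough cycles to have at least $N$ steps. Lemma 9 gives a function with oscillation number at most $CV$ and

$$L\Delta\le C(V^4+N/V^2).$$

Choosing $V$ proportional to $\nu$ and $N$ proportional to $V^2\Lambda$ proves (a). ∎

### 4.3 Proof of Theorem 8(b) and (c)

*Triples.* A *triple* consists of the three consecutive gradients

$$ae,\qquad be',\qquad\lambda(be'-ae),$$

where $e,e'$ are fresh, $a,b>0$ and $\lambda\ne0$. The first two have multiplier $1$. They give the direction the components $-1/a$ along $e$ and $-1/b$ along $e'$. The third gradient is therefore orthogonal to the preceding direction. We arrange for its multiplier $\varphi$ to be either $\rho$ (an *expanding* triple) or $1/\rho$ (a *contracting* triple).

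For the formulas in (b), fix $\rho\in(1,2)$, with $\rho<\mu$ for IR1 so that its switch stays inactive. Here

$$\varphi=1-\cos\theta=1-\operatorname{sgn}(\lambda)\frac{b}{\sqrt{a^2+b^2}} .$$

Both values are obtained with $\lambda=\pm1$ and suitable $a,b\ge1$. All gradient norms then lie in $[1,\Gamma]$ for some $\Gamma\ge\rho/(\rho-1)$ that depends only on $\rho$.

For the formulas in (c), let $\rho\ge2$ be arbitrary. When the line search is exact and $\beta^{PRP}>0$, they all equal $\beta^{PRP}$. With $a=b=2\rho$, this gives $\varphi=1-1/(2\lambda)$. Both values are obtained by choosing $\lambda=1/(2(1-\varphi))$, and the third gradient has norm $\sqrt2\rho/|1-\varphi|$. All gradient norms lie in $[1,\Gamma]$ with $\Gamma=3\rho\ge\rho/(\rho-1)$.

*The run.* Fix an integer $s\ge1$. Begin with $g_0=-e_0$, for a unit vector $e_0$, followed by $s$ expanding triples. Then repeat cycles of length $K=6s+1$. Cycle $j$ consists of a fresh gradient $-a_j$, then $s$ expanding triples, then $s$ contracting triples.

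Put $t_k=e_0^Tp_k=\varphi_1\cdots\varphi_k$. For $k\le3s$ we have $t_k=\rho^{\lfloor k/3\rfloor}$. In each cycle, $t_k$ rises from $\rho^s$ to $\rho^{2s}$ and returns to $\rho^s$. Choose

$$\gamma_k=10\Gamma/t_k\quad(k\le3s),\qquad\gamma_k=\gamma:=10\Gamma\rho^{-s}\quad(k>3s).$$

Every step increases $e_0^Tx$ by at least $10\Gamma$, so the points are sufficiently separated.

*Gates.* The component $a_j^Tp_k$ is zero before cycle $j$, and equals $t_k\rho^{-s}$ from the start of that cycle onward. Take $u=a_j-a_{j+1}$, or $u=a_j$ for the last cycle. Then $u^Tx$ changes only during cycle $j$, where it increases by at least $\gamma\rho^s=10\Gamma$. Every $2K$ consecutive steps of the cyclic part contain a full cycle. Lemma 10 gives $M\le4K+3s+1\le Cs$.

*Function values.* Let $D\ge10\Gamma K$ be the increase of $e_0^Tx$ over one cycle, and put $v=(\gamma K/D)e_0$. Then $\|v\|\le\rho^{-s}$. Consider the difference $\sum_{j<k}\gamma_j-v^Tx_k$.

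- During the opening steps it lies between $0$ and $\sum_{k\le3s}\gamma_k\le30\Gamma\rho/(\rho-1)\le30\Gamma^2$.
- A complete cycle leaves it unchanged.
- Within a cycle it changes by at most $\gamma K\le70\Gamma s\rho^{-s}\le70\Gamma/(\rho-1)\le70\Gamma^2$.

Lemma 9 therefore applies. For each $N$ it gives a run of at least $N$ steps on a function with oscillation number at most $Cs$ and

$$L\Delta\le C\big(\Gamma^2+\Gamma\rho^{-s}N\big). \tag{16}$$

Choose $s$ proportional to $\nu$. In case (b), $\rho$ and $\Gamma$ are fixed, and for large $\Lambda$ inequality (16) permits $N=\lfloor\rho^s\Lambda/(2C\Gamma)\rfloor$.

In case (c), take $\rho=\sqrt{\Lambda/(12C)}$ and $N=\lfloor\rho^{s+1}\rfloor$. Then (16) gives $L\Delta\le\Lambda$, while $N\ge\Lambda^{s/4}$ for large $\Lambda$. ∎

### 4.4 Proof of Theorem 8(d)

This example adapts Powell's planar jamming argument [2]. On $\mathbf R^2$, let $h(x)=\frac12\|x\|^2$ for $\|x\|\le1$, and $h(x)=\|x\|-\frac12$ otherwise. Let $x_0=(R,0)$ with $R\ge4$, let $g_0=(1,1)/\sqrt2$, and put

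$$f(x)=h(x)+\big(1-\|x-x_0\|^2\big)_+^2\,(g_0-x_0/R)^T(x-x_0).$$

Then $g(x_0)=g_0$, $L\le C$ and $\Delta\le R$. These functions form a semialgebraic family in $R$, so their oscillation numbers are bounded by an absolute constant [18].

On each search line, choose the point nearest the origin. Then $\|x_1\|=R/\sqrt2$, and all iterates after $x_0$ lie outside the support of the added term. As long as $\|x_k\|\ge1$, we have

$$\|g_k\|=1,\qquad g_k^Td_{k-1}=0,\qquad\beta_k=1,\qquad\|d_k\|^2=k+1 .$$

For $k\ge1$, the angle $\psi_k$ between $d_k$ and $-x_k$ thus satisfies $\sin^2\psi_k=k/(k+1)$. It follows that $\|x_k\|=R/\sqrt{2k}$ for $1\le k\le R^2/2$.

The ratio $(f_k-f_{k+1})/\gamma_k$ equals $\sqrt2-1>2/5$ for $k=0$. It equals $1/(1+\sin\psi_k)\ge1/2$ for the later steps in this range. So (2) holds, and $\|g_k\|=1$ for all $k\le R^2/2$. Taking $R$ proportional to $\Lambda$ proves (d). ∎

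Theorem 8 and Corollary 5 together give every entry of Table 2.

## 5. Conclusion

On functions that are bounded below, have a Lipschitz gradient and have finite oscillation number, the WYL-type formulas of Lemma 1 need $O(\epsilon^{-2})$ iterations, with no explicit dependence on the dimension. The six classical formulas do not share this guarantee. The mechanism is that a block of unproductive steps lies close to a line. The gradient can turn only a bounded amount along that line, and the factor $1-\cos\theta_k$ then removes the old direction.

The position of the switch determines the dependence on $\nu$. At a right angle it is quadratic, which is optimal among standard rules. For IR1 with any $\mu>1$, including the value $1.2$ used in [10], it is exponential.

These are worst-case statements about iteration counts. The examples for Theorem 8(a)–(c) are piecewise polynomial and have growing dimension, and their steps satisfy (2) without necessarily minimizing $f$ along the search line. No claim is made about convergence of the whole sequence of iterates or about average performance.

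## 6. Acknowledgement

The question comes from Abdullahi and Ahmad [10]. Normalizing $d_k$ by $g_k^Td_k$ follows Dai and Yuan [22]. The observation that nonnegative coefficients make long search directions turn slowly is due to Gilbert and Nocedal [4]. They combine it with boundedness of the level set, whereas Theorem 4 combines it with a bound on oscillation along lines. Constructing an objective around a prescribed run is an established technique; see [3, 5, 23].
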